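\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\def\vtheta{{\bm{\theta}}}
\def\vphi{{\bm{\phi}}}
\def\vpsi{{\bm{\psi}}}
\def\vb{{\bm{b}}}
\def\vd{{\bm{d}}}
\def\vf{{\bm{f}}}
\def\vx{{\bm{x}}}
\def\mA{{\bm{A}}}
\def\mF{{\bm{F}}}
\def\mI{{\bm{I}}}
\def\mN{{\bm{N}}}
\def\mP{{\bm{P}}}
\def\mQ{{\bm{Q}}}
\def\mPhi{{\bm{\Phi}}}
\def\mGamma{{\bm{\Gamma}}}

\title{A Pathwise Proof of Stability for Emphatic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy temporal difference (TD) learning can diverge when values are approximated. Emphatic TD($n$), or NETD, weights each $n$-step update by a trace of importance sampling ratios, and \citet{jiang2021} showed that its expected update is stable with linear features. In this paper we give a simpler proof of that theorem. The limiting expected update is the expected total TD update along one episode of the target policy, and on every such episode the associated quadratic form is a sum of squares. The proof needs no equation for the emphatic weights, no diagonal dominance and no contraction estimate. It also establishes the limit whose existence the original proof assumes. Finally, we apply the argument to the windowed algorithm WETD, and show on a two-state problem that the stability claimed for emphatic V-trace does not hold in general.
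\end{abstract}

An agent that follows one policy often needs to predict what would happen under another. TD learning can make such predictions, but with function approximation its parameters may grow without bound \citep{baird1995}. Emphatic methods prevent this by changing the weight given to each update \citep{sutton2016,yu2015}. \citet{jiang2021} carried the idea over to the $n$-step targets used in deep reinforcement learning. Their main theoretical result, announced in their Sec.~2.2 and derived in their App.~C, is that NETD has a positive definite asymptotic update matrix, however far apart the two policies are.

The stability proofs we know for emphatic methods have two stages. They first determine the limiting weight that the trace puts on each state, and then prove an inequality for a matrix built from these weights. Both stages can be avoided by collecting the updates by episode instead of by state. Stability then comes from one identity: for real numbers $y_0,y_1,\ldots$ that are eventually zero,
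\begin{equation}\label{eq:squares}
2\sum_{k\ge0}y_k(y_k-y_{k+1})
=\sum_{k\ge0}\big[y_k^2-y_{k+1}^2+(y_k-y_{k+1})^2\big]
=y_0^2+\sum_{k\ge0}(y_k-y_{k+1})^2 .
\end{equation}

Sec.~\ref{sec:background} fixes the setting and reviews the earlier proofs. Sec.~\ref{sec:netd} contains the whole of the new proof. Sec.~\ref{sec:variants} gives a short proof of the trace comparison of \citet[Prop.~1]{jiang2021} and turns to WETD. Sec.~\ref{sec:examples} works through two small examples, the second of which is the counterexample for emphatic V-trace.

\section{Background}\label{sec:background}

Consider a Markov decision process with finitely many states and actions, transition probabilities $P(s'|s,a)$, rewards $R_{t+1}\doteq r(S_t,A_t)$ and discounts $\gamma_t\doteq\gamma(S_t)\in[0,1]$. Actions are drawn from a behavior policy $\mu$. The values of a target policy $\pi$ are estimated by $V_\vtheta(s)\doteq\vtheta^\top\vphi(s)$, and $\mPhi$ is the matrix with rows $\vphi(s)^\top$. We write $\vphi_t\doteq\vphi(S_t)$, $H_t\doteq(S_0,A_0,\ldots,S_t)$ and
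\[
\mQ(s,s')\doteq\sum_a\pi(a|s)P(s'|s,a)\gamma(s').
\]
We work under the usual conditions of emphatic learning \citep{sutton2016}:
\begin{itemize}
\item[(A1)] $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
\item[(A2)] $\Pr(S_t=s)\to d_\mu(s)>0$ for every state $s$.
\item[(A3)] $\mQ$ has spectral radius less than one. This holds if all discounts are less than one.
\item[(A4)] The columns of $\mPhi$ are linearly independent.
\end{itemize}

\subsection{Emphatic TD($n$)}

Let $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$ and $W_{u,t}\doteq\prod_{j=u}^{t-1}\rho_j\gamma_{j+1}$, with $W_{t,t}=1$. For a bootstrap length $n\ge1$, the NETD trace is
\begin{equation}\label{eq:trace}
F^{(n)}_t\doteq1+W_{t-n,t}F^{(n)}_{t-n},\qquad F^{(n)}_0=\cdots=F^{(n)}_{n-1}=1 .
\end{equation}
The case $n=1$ is the follow-on trace $F_t$. NETD multiplies the off-policy $n$-step TD update at time $t$ by $F^{(n)}_t$, which gives $\vtheta_{t+1}=\vtheta_t+\alpha(\vb_t-\mA_t\vtheta_t)$ with
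\begin{equation}\label{eq:update}
\mA_t\doteq F^{(n)}_t\vphi_t\sum_{i=t}^{t+n-1}\big(W_{t,i}\rho_i\vphi_i-W_{t,i+1}\vphi_{i+1}\big)^\top,
\qquad
\vb_t\doteq F^{(n)}_t\vphi_t\sum_{i=t}^{t+n-1}W_{t,i}\rho_iR_{i+1}.
\end{equation}
As in \citet{jiang2021}, we call an update of this form \emph{stable} if $\mA\doteq\lim_t\E_\mu[\mA_t]$ and $\vb\doteq\lim_t\E_\mu[\vb_t]$ exist and $\mA$ is positive definite, meaning $\vtheta^\top\mA\vtheta>0$ for all $\vtheta\ne0$. The iteration $\vtheta\leftarrow\vtheta+\alpha(\vb-\mA\vtheta)$ then converges to $\mA^{-1}\vb$ for all small $\alpha>0$, because $\|\vx-\alpha\mA\vx\|^2=\|\vx\|^2-2\alpha\,\vx^\top\mA\vx+\alpha^2\|\mA\vx\|^2$.

\subsection{Key Matrices and Contractions}\label{sec:earlier}

\citet{jiang2021} follow the method of \citet{sutton2016}. They assume that the weights $f(s)\doteq d_\mu(s)\lim_t\E_\mu[F^{(n)}_t|S_t=s]$ exist, and express $\mA$ through the \emph{key matrix} $\mF(\mI-\mQ^n)$, where $\mF\doteq\operatorname{diag}(\vf)$.\footnote{They write $\mP_\pi^n\mGamma^n$ for $\mQ^n=(\mP_\pi\mGamma)^n$. The two agree for a constant discount. The latter is the correct form in general, and is the one used by \citet{jiang2021b}.} They apply Bayes' rule to the time-reversed behavior chain to obtain a linear system for $\vf$, and solve it. They then check the signs, row sums and column sums of the key matrix, and invoke the diagonal dominance criterion that \citet{sutton1988} used for episodic TD. \citet{jiang2021b} also assume that the limit exists, and remark that an argument of \citet{zhang2019} could be adapted to prove it.

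The shortest alternative we know is due to \citet{hallak2016}. Starting from the formula for $\vf$, they use Jensen's inequality to show that the Bellman operator contracts the $\vf$-weighted norm. They treat ETD(0) and ETD($\lambda$) with a constant discount, but the argument carries over to $\mQ^n$, and Cauchy--Schwarz then gives positive definiteness. This replaces diagonal dominance. The existence of $\vf$, its formula and the reduction to the key matrix are still needed.

Sums of squares have appeared in the on-policy theory. \citet{ollivier2018} and \citet{liu2021} express the TD update through the Dirichlet form of the stationary chain. Eq.~\eqref{eq:squares}, a standard summation by parts, is the counterpart of their calculation for a single terminating path.

\subsection{Excursions}

\citet{sutton2016} motivate the follow-on trace by imagining that an \emph{excursion} under $\pi$ begins at every time step. We use their picture as the means of proof. An excursion is a Markov chain $X_0,X_1,\ldots$ that moves from $s$ to $s'$ with probability $\mQ(s,s')$, and with the remaining probability moves to an absorbing state $\dagger$. Every function of the state, including $\vphi$, is set to zero at $\dagger$. We write $\E_s$ when $X_0=s$ and $\E_*$ when $X_0\sim d_\mu$. By (A3), the survival probabilities $(\mQ^m\bm{1})(s)$ decay geometrically in $m$, so an excursion has finite expected length.

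Importance sampling connects excursions to the data. Summing over $A_u$ and using (A1) gives $\E_\mu[\rho_u|H_u]=1$ and $\E_\mu[\rho_u\gamma_{u+1}g(S_{u+1})|H_u]=\sum_{s'}\mQ(S_u,s')g(s')$, for any scalar, vector or matrix valued function $g$ of the state. Applying the second equality $m$ times gives
\begin{equation}\label{eq:is}
\E_\mu[W_{u,u+m}\,g(S_{u+m})\mid H_u]=\E_{S_u}[g(X_m)].
\end{equation}

\section{Proposed Stability Proof}

\subsection{Emphatic TD($n$) --- NETD}\label{sec:netd}

NETD bootstraps after $n$ steps, so we observe the excursion every $n$ steps. Let $\vpsi_k\doteq\vphi(X_{kn})$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Then NETD is stable for every $n\ge1$. Moreover, for every $\vtheta$,
\begin{equation}\label{eq:main}
2\,\vtheta^\top\mA\vtheta=\sum_sd_\mu(s)V_\vtheta(s)^2+\E_*\sum_{k\ge0}\big(V_\vtheta(X_{kn})-V_\vtheta(X_{(k+1)n})\big)^2 .
\end{equation}
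\end{theorem}

\begin{proof}
Unrolling \eqref{eq:trace} gives $F^{(n)}_t=\sum_{0\le k\le t/n}W_{t-kn,t}$. Hence, by \eqref{eq:is}, any function $g$ of the state satisfies
\begin{equation}\label{eq:limit}
\E_\mu\big[F^{(n)}_tg(S_t)\big]=\sum_{0\le k\le t/n}\ \sum_s\Pr(S_{t-kn}=s)\,\E_s[g(X_{kn})]
\ \xrightarrow[t\to\infty]{}\ \sum_{k\ge0}\E_*[g(X_{kn})].
\end{equation}
The limit holds because each term converges by (A2), and the terms decay geometrically in $k$, uniformly in $t$, by (A3).

Now condition \eqref{eq:update} on $H_t$. By $\E_\mu[\rho_i|H_i]=1$ and \eqref{eq:is}, the $i$-th bracket in $\mA_t$ has conditional mean $\E_{S_t}[\vphi(X_{i-t})-\vphi(X_{i-t+1})]$. These means telescope, so
\begin{equation}\label{eq:cond}
\E_\mu[\mA_t|H_t]=F^{(n)}_tg_n(S_t),\qquad g_n(s)\doteq\E_s\big[\vphi(X_0)(\vphi(X_0)-\vphi(X_n))^\top\big].
\end{equation}
By the Markov property, $\E_\mu[\vb_t|H_t]$ is also $F^{(n)}_t$ times a fixed function of $S_t$. Thus \eqref{eq:limit} shows that $\mA$ and $\vb$ exist, and the Markov property of the excursion gives
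\begin{equation}\label{eq:episode}
\mA=\sum_{k\ge0}\E_*[g_n(X_{kn})]=\E_*\sum_{k\ge0}\vpsi_k(\vpsi_k-\vpsi_{k+1})^\top .
\end{equation}
The sum and expectation commute because the features are bounded and the expected length is finite.

Almost surely the numbers $y_k=\vtheta^\top\vpsi_k$ are eventually zero. Applying \eqref{eq:squares} to them inside \eqref{eq:episode} gives \eqref{eq:main}. For $\vtheta\ne0$, the first sum in \eqref{eq:main} is positive by (A2) and (A4).
\end{proof}

The formulas of \citet{jiang2021} were not needed, but they can be read off. Taking $g$ in \eqref{eq:limit} to be the indicator of $s$ shows that $f(s)$ exists and that $\vf^\top=\vd_\mu^\top\sum_k\mQ^{kn}=\vd_\mu^\top(\mI-\mQ^n)^{-1}$. Therefore $\mA=\sum_sf(s)g_n(s)=\mPhi^\top\mF(\mI-\mQ^n)\mPhi$. The case $\mPhi=\mI$ of Theorem~\ref{thm:main} says that the key matrix itself is positive definite.

\subsection{Emphatic Variants}\label{sec:variants}

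\paragraph{The Follow-on Trace}
\citet[Prop.~1]{jiang2021} prove by induction that $F_t>F^{(n)}_t$ for $t>0$ when all ratios and discounts are positive. The traces coincide for $n=1$, so the statement concerns $n\ge2$. It is immediate from the unrolled form.

\begin{proposition}\label{prop:compare}
For $n\ge2$ and $t\ge1$ we have $F_t-F^{(n)}_t\ge\gamma_t\rho_{t-1}$.
\end{proposition}

\begin{proof}
$F_t$ is the sum of the nonnegative numbers $W_{t-m,t}$ over $0\le m\le t$, and $F^{(n)}_t$ keeps only those with $m$ divisible by $n$. One omitted term is $W_{t-1,t}=\gamma_t\rho_{t-1}$.
\end{proof}

\paragraph{Windowed ETD($\lambda$)}
WETD cuts time into windows of length $n$. In the window that starts at a multiple $t$ of $n$, the state $S_{t+j}$ receives an $(n-j)$-step TD update, for $0\le j<n$. The weight is $F_t$ for $j=0$ and $1$ otherwise. Since this rule is periodic in time, we consider the sums $\mA^w_t$ and $\vb^w_t$ of the $n$ update matrices and vectors in a window, and take limits along multiples of $n$. \citet{jiang2021} justify WETD by comparing it with ETD($\lambda$) at $\lambda=1-1/n$. Eq.~\eqref{eq:squares} gives a direct proof, because it holds whatever the times at which the excursion is observed.

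\begin{proposition}\label{prop:wetd}
Assume (A1)--(A4). Then the window-summed WETD update is stable, and its limit matrix satisfies $2\,\vtheta^\top\mA^w\vtheta\ge n\sum_sd_\mu(s)V_\vtheta(s)^2$.
\end{proposition}

The proof is in the appendix.

\section{Diagnostic Examples}\label{sec:examples}

\subsection{Two-state MDP}

Take the two-state problem used by \citet{sutton2016} and \citet{jiang2021}. The action \emph{left} leads to state 1 and \emph{right} leads to state 2. The features are $\phi(1)=1$ and $\phi(2)=2$, the rewards are zero and $\gamma=0.9$. The target policy always goes right, and the behavior policy is uniform, so $\vd_\mu=(\frac12,\frac12)^\top$.

An excursion from state 2 shows the features $2,\ldots,2,0$, for which the right side of \eqref{eq:squares} is $8$. An excursion from state 1 shows $1,2,\ldots,2,0$ with probability $\gamma^n$, giving $6$, and otherwise shows $1,0$, giving $2$. Hence
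\[
\mA=\tfrac14\big(8+6\gamma^n+2(1-\gamma^n)\big)=\tfrac52+\gamma^n .
\]
The step from feature 1 to feature 2, which makes unweighted TD(0) diverge here, contributes $-1$ to the sum in \eqref{eq:episode}. Every excursion that takes this step later falls from 2 to 0, which contributes $+4$.

\subsection{Emphatic V-trace}

\citet[App.~D.1]{jiang2021} also claim stability for the one-step V-trace update, with
\[
\mA_t=F^v_t\min(\bar\rho,\rho_t)\,\vphi_t(\vphi_t-\gamma_{t+1}\vphi_{t+1})^\top .
\]
Here $F^v_t$ is the follow-on trace for the policy $\pi_{\bar\rho}(a|s)\doteq\min(\bar\rho\mu(a|s),\pi(a|s))/\nu(s)$, and $\nu(s)$ is the normalizing constant. This is the case $n=1$ of both WEVtrace and NEVtrace. The claim is separate from the NETD theorem, and it can fail when $\nu$ depends on the state.

In the two-state problem, let $\bar\rho=1$, $\mu(\text{right}|1)=0.95$ and $\mu(\text{right}|2)=0.05$. Then (A1)--(A4) hold with $\vd_\mu=(\frac12,\frac12)^\top$. Also $\pi_{\bar\rho}=\pi$, so $F^v_t=F_t$. The clipped ratio is 1 for \emph{right} and 0 for \emph{left}. Hence $\E_\mu[\mA_t|H_t]=F_tg(S_t)$, with
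\[
g(1)=0.95\cdot1\cdot(1-1.8)=-0.76,\qquad g(2)=0.05\cdot2\cdot(2-1.8)=0.02 .
\]
An excursion makes $10$ visits on average, of which $0.5$ are to state 1. By \eqref{eq:limit},
\[
\mA=0.5\cdot(-0.76)+9.5\cdot0.02=-0.19<0 .
\]
The difficulty in the published argument is the order of two factors. With $\mN\doteq\operatorname{diag}(\nu)$ and $\mQ$ taken for $\pi_{\bar\rho}$, the key matrix is $\mF\mN(\mI-\mQ)$, whereas the column sums are computed for $\mF(\mI-\mQ)\mN$. Dividing the update by $\nu(S_t)$ repairs the algorithm. It then becomes one-step NETD for $\pi_{\bar\rho}$, and Theorem~\ref{thm:main} applies whenever that policy satisfies (A3).

\section{Discussion}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & \citet{jiang2021} & Via \citet{hallak2016} & Theorem~\ref{thm:main}\\
\midrule
Existence of the limit & assumed & taken from earlier work & Eq.~\eqref{eq:limit}\\
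Equation for $\vf$ & time reversal, Bayes' rule & taken from earlier work & not used\\
Key matrix & used & used & not used\\
Positivity & diagonal dominance & Jensen, Cauchy--Schwarz & Eq.~\eqref{eq:squares}\\
\bottomrule
\end{tabular}
\caption{What each route to the stability of NETD requires.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the three proofs. Ours goes from the definition of the algorithm to positive definiteness using only importance sampling, the Markov property and dominated convergence. Its ingredients have precedents. Excursions are due to \citet{sutton2016}, the unrolled follow-on trace appears in \citet{mahmood2015} and \citet{zhang2022}, and on-policy sums of squares were discussed in Sec.~\ref{sec:earlier}. The lower bound contained in \eqref{eq:main} can also be extracted from the older arguments. What we add is the observation that positivity holds on each excursion separately, so that the emphatic weights never have to be computed. Like the original theorem, our result concerns the expected update with linear features. It does not address the variance of the trace or almost sure convergence of the iterates.

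\appendix
\section*{Supplementary Material}

\section{WETD Derivation}

\begin{proof}[Proof of Proposition~\ref{prop:wetd}]
Apply the telescoping step \eqref{eq:cond} to each update in the window, with its own weight and bootstrap length. This gives
\[
\E_\mu[\mA^w_t]=\E_\mu[F_t\,g_n(S_t)]+\sum_{j=1}^{n-1}\E_\mu[g_{n-j}(S_{t+j})].
\]
The first term converges by \eqref{eq:limit} for the one-step trace, and the others converge by (A2). The same reasoning shows that $\E_\mu[\vb^w_t]$ converges. Each integer $m\ge1$ is uniquely of the form $\ell+kn$ with $1\le\ell\le n$ and $k\ge0$, so
\[
\mA^w=\sum_{m\ge0}\E_*[g_n(X_m)]+\sum_{\ell=1}^{n-1}\E_*[g_\ell(X_0)]
=\sum_{\ell=1}^{n}\E_*\Big[g_\ell(X_0)+\sum_{k\ge0}g_n(X_{\ell+kn})\Big].
\]
By the Markov property, the $\ell$-th summand equals the right side of \eqref{eq:episode} with $\vpsi_0,\vpsi_1,\ldots$ taken to be the features of the excursion at times $0,\ell,\ell+n,\ell+2n,\ldots$\,. By \eqref{eq:squares}, its quadratic form is at least $\frac12\sum_sd_\mu(s)V_\vtheta(s)^2$. Adding the $n$ summands gives the stated bound, which is positive for $\vtheta\ne0$ by (A2) and (A4).
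\end{proof}

\end{document}
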